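# Near-Ramanujan Algebraic Connectivity in Multi-Agent Networks with an Optimal Number of Local Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many local link changes a network needs to become regular with nearly optimal algebraic connectivity. Only *safe* actions are allowed: an edge is added or removed between two agents that have a common neighbor. Fix $\varepsilon\in(0,1/10]$, let $k\ge3$, and let $n$ exceed a fixed power of $k/\varepsilon$, with $kn$ even. Every connected graph with $n$ nodes, at most $kn/2$ edges and degrees at most $4k$ can be turned, by $O(kn)$ safe actions, into a $k$-regular graph with algebraic connectivity at least $k-2\sqrt{k-1}-\varepsilon$. Each additional initial edge costs $O(\log n/\log k)$ actions. For up to $kn$ initial edges and intermediate degrees polynomial in $k$, we prove a matching worst-case lower bound. The actions are local, but their sequence is planned with knowledge of the whole graph.

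## 1 Introduction

In a peer-to-peer network, two agents typically open a link after being introduced by a common neighbor. A common neighbor also makes it harmless to close a link, because the two agents stay connected. Such changes are used to raise the algebraic connectivity $\lambda_2$ while keeping degrees low. For fixed $k$, large $k$-regular graphs have $\lambda_2\le k-2\sqrt{k-1}+o(1)$ [2], and random ones come within any $\varepsilon>0$ of this Ramanujan value [3].

Most rewiring protocols therefore aim at a random regular graph. Mahlmann and Schindelhauer [4] introduced random exchanges of neighbors, called flips. Allen-Zhu *et al.* [5] showed that $O(k^2n^2\sqrt{\log n})$ flips produce an expander when $k=\Omega(\log n)$, and Giakkoupis [6] obtained $O(kn\log^2n)$ when $k=\Omega(\log^2n)$. Yazıcıoğlu *et al.* [7] treated irregular initial graphs. Zhao *et al.* [1] let the designer choose $k$ and adopted $k-2\sqrt{k-1}$ as the target of their CFOR-REG and UFA-REG protocols. They measure cost by the number of added and removed edges, called *actions*, and evaluate it by simulation.

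Planned rewiring has been studied for other targets. Michail *et al.* [8] observe that linearly many edge activations give logarithmic diameter. Scheideler and Setzer [9] approximate the cheapest local transformation between two given graphs. Neither work gives a spectral guarantee.

**The main contribution** is the worst-case order of the number of safe actions needed to reach a $k$-regular graph with $\lambda_2\ge k-2\sqrt{k-1}-\varepsilon$. For a connected initial graph with $m$ edges, it is

$$\Theta\Big(kn+\big(m-\tfrac{kn}2\big)_+\frac{\log n}{\log k}\Big).$$

Here $k\ge 3$, $kn$ is even, $\varepsilon\le1/10$ is fixed, $n$ exceeds a fixed power of $k/\varepsilon$, and $m\le kn$. Initial degrees are at most $4k$, and intermediate degrees are polynomial in $k$. In particular, every large connected $k$-regular graph is $O(kn)$ safe actions away from a nearly optimal one. Compared with [5, 6], this removes the logarithmic factors, covers constant degrees and attains the sharp spectral constant. Unlike those results, it concerns a planned sequence, during which degrees may rise by $O(\sqrt k)$.

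The difficulty is that safe actions are reversible. With bounded degrees, linearly many of them cannot generate a random regular graph, nor replace a typical graph by a prescribed one (Remark 1). A nearly optimal graph must be found close to *every* initial graph. We find it by permuting edge ends inside blocks whose size does not depend on $n$. The analysis extends the finite free convolution bound of Marcus, Spielman and Srivastava [10, 11] to many blocks, using their barrier method [12].

**Structure of the paper.** Section 2 sets up the model and the tools. Section 3 constructs the rewiring, Section 4 proves the lower bound, and Section 5 lists open questions.

## 2 Preliminaries on graphs and stable polynomials

Graphs are simple and undirected, with node set $\mathcal V$ of size $n$, maximum degree $d_{\max}$ and Laplacian $L$. Thus $\lambda_2=\min_{f\perp\mathbf 1}f^\top Lf/\|f\|^2$. We write $x_+=\max\{x,0\}$. From now on, constants in $O(\cdot)$ are absolute unless stated otherwise.

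**Definition 1.** A *safe action* selects a node $j$ and two distinct neighbors $i,s$ of $j$. It adds the edge $(i,s)$ if absent and removes it if present.

A safe action preserves connectivity and is its own inverse. In CFOR-REG, Add and Remove are one safe action each, Move is two and Swap is four, in agreement with the costs in [1]. The Remove operation of UFA-REG need not be safe. We do not impose the degree tests that trigger these operations.

**Definition 2.** A graph is *$k$-regular up to parity* if all degrees are $k$, except for one degree $k-1$ when $kn$ is odd. As in [1], it is *approximate $k$-regular* if all degrees lie in $\{k,k+1\}$.

For bookkeeping we use a multigraph whose edges are called *links*. The actual graph is obtained by discarding loops and merging parallel links. A *slide* moves one end of a link from a node $j$ to a node $s\ne j$, along another link joining $j$ and $s$.

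A slide is reversible and costs at most two safe actions. Indeed, let $i$ be the fixed end. If $i\in\{j,s\}$, the graph does not change. Otherwise we add $(i,s)$ if necessary, and then remove $(i,j)$ if no link represents it. Creating or deleting a loop is free. Hence a link can be created, or erased, by $t$ slides when its ends are joined by a path of $t$ other links.

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A point $w$ is *above the roots* of $p$ if $p(w+v)>0$ for all $v\ge0$. If $p$ has degree at most $\nu$ in $z$, its *polarization* replaces each $z^j$ by $e_j(y_1,\dots,y_\nu)/\binom\nu j$, where $e_j$ is the elementary symmetric polynomial.

**Proposition 1.**

(i) For symmetric $A$ and $B_i\succeq0$, the polynomial $\det(A+\sum z_iB_i)$ is stable or zero. Polarizing, identifying variables and fixing a variable at a real value preserve this property [13].

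(ii) Above the roots of a stable $p$, each $\partial_i\log p$ is nonincreasing and convex in every coordinate [12, Lemma 5.7].

(iii) If $(z,w)$ is above the roots of a stable $p$, and $p(\cdot,w)$ has no root in $[z',z]$, then $(z',w)$ is above the roots.

*Proof of (iii).* Let $v$ have positive entries. The polynomial $t\mapsto p((\zeta,w)+tv)$ is real-rooted. Its leading coefficient is the top-degree part of $p$ evaluated at $v$. This does not depend on $\zeta$, and it is nonzero because that part is stable by Hurwitz's theorem. The roots are negative for $\zeta=z$ and cannot cross $0$ as $\zeta$ decreases to $z'$. Hence $p((z',w)+v)\ge p(z',w)>0$, and continuity extends this to $v\ge0$. ∎

**Proposition 2** ([10, Theorems 3.3 and 3.4, Lemma 3.5]). Let $A_0,\dots,A_N$ be symmetric. Let $U_1,\dots,U_N$ be independent permutation matrices, each uniform on the permutations of a fixed subset of coordinates, and put $A=A_0+\sum U_i^\top A_iU_i$. Then $\mathbb E\det(tI+A)$ is real-rooted. If its roots are negative, then $A\succ0$ with positive probability.

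**Proposition 3.** Every complete binary tree has automorphisms $\tau_1,\dots,\tau_{16}$ whose permutation matrices on the leaves have an average of norm at most $1/2$ on $\mathbf 1^\perp$.

*Proof.* We use the tower of 2-lifts of [14, 15], in the multigraph version of [16, Corollary 1.3]: a connected bipartite 16-regular multigraph has a 2-lift with all new eigenvalues in $[-2\sqrt{15},2\sqrt{15}]$. Start from two nodes joined by 16 edges. Each lift extends the 16 perfect matchings from one level of the tree to the next, and $2\sqrt{15}/16<1/2$. ∎

## 3 Proposed rewiring scheme

Let $k\ge3$, $\varepsilon\in(0,1]$ and $n\ge(k/\varepsilon)^C$, where $C$ is a large absolute constant. Put

$$d=k-2,\qquad b=\sqrt{k-1},\qquad \omega=\frac{\log(k/\varepsilon)}{\log k},$$

so that $d=b^2-1$. Let $\beta$ be the power of two in $[22(b+2),44(b+2))$, and set $D=\beta^4$ and $q_0=\lceil4\beta^6/\varepsilon\rceil$. Let $N$ be the power of two with $q_0\le n/N<2q_0$, and let $q=\lfloor n/N\rfloor$. Then $q=O(k^3/\varepsilon)$.

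> **Rewiring scheme**
>
> **Input:** a connected graph $\mathcal G$ with $m$ edges and $d_{\max}(\mathcal G)\le4k$.
>
> 1. Turn a spanning tree into a Hamiltonian path, the *backbone*. Divide it into $N$ consecutive *segments* of $q$ or $q+1$ nodes.
> 2. Add temporary links, the *scaffold*.
> 3. Close the backbone into a cycle, and balance the other non-scaffold links, called *free*.
> 4. Separate the free links, so that no loop or parallel links can arise later.
> 5. Exchange free ends between segments to obtain a coarse expander.
> 6. Permute the free ends inside each segment.
> 7. Undo Step 2.

We identify the segments, in order, with the leaves of a complete binary tree, on which $\tau_1,\dots,\tau_{16}$ act. Let $\pi_1,\dots,\pi_D$ be all words of length $\log_2\beta$ in the $\tau_i$. The operator $(\Pi\xi)_X=\frac1D\sum_c\xi_{\pi_c(X)}$ then has norm at most $1/\beta$ on $\mathbf 1^\perp$.

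### 3.1 Preparation of the network

**Lemma 1 (Backbone).** Step 1 takes $O(n)$ slides and raises degrees by $O(1)$.

*Proof.* Root the tree and process the nodes from the top. If $u$ has original children $c_1,\dots,c_t$, then for $i=t,\dots,2$ slide the end at $u$ of $(u,c_i)$ to $c_{i-1}$. Each node gains at most one link, and the result is a binary tree.

While a node $u$ on the rightmost branch has a left child $a$, perform a rotation. That is, slide the link coming from the parent of $u$ to $a$, and the link coming from the right child of $a$ to $u$, whenever these links exist. The tree stays binary and its rightmost branch gains a node. After fewer than $n$ rotations it is a path. ∎

**Lemma 2 (Scaffold).** With $O(kn)$ slides, and $O(\sqrt k)$ new links per node at any time, one can build a scaffold that gives, together with the backbone, the following distances:

(a) $O(\omega+\log N'/\log k)$ between nodes whose segments lie in a common subtree with $N'$ leaves;

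(b) $O(\omega)$ between nodes of a segment $X$ and nodes of $\tau_i(X)$ or $\pi_c(X)$.

The construction moves only scaffold links, and only along backbone and scaffold links.

*Proof.* First we build, on any path $w_1,\dots,w_l$, a tree of depth at most $\log_2l$. Let $\mathcal P_0$ be a new copy of the path. Suppose that the path $\mathcal P_t$ on the nodes $w_i$ with $2^t\mid i$ is present, and consider each odd multiple $i$ of $2^t$.

- If $w_i$ has two neighbors in $\mathcal P_t$, join them. Keep the link from $w_i$ to the one whose index is an odd multiple of $2^{t+1}$, and erase the other link using the new triangle.
- If $w_i$ has one neighbor in $\mathcal P_t$, keep that link.

This produces $\mathcal P_{t+1}$. The kept links form the required tree, at a total cost of $O(l)$ slides. A node $w_j$ receives the link of the last node of $\mathcal P_t$ only if $j+2^t\le l<j+2^{t+1}$, which determines $t$. Thus all degrees are $O(1)$. When $l+1$ is a power of two, the tree is complete, with leaves $w_1,w_3,\dots$

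Apply this construction to each segment. Next select the first two nodes of each segment, omitting the second node of the last segment. Join these $2N-1$ nodes in order, using $O(n)$ slides, and apply the construction again. We obtain a complete binary tree with one leaf in each segment. Working down from its root, join each node $u$ to each $\tau_i(u)\ne u$. The two parents coincide or are already joined, so three slides suffice.

The graph built so far has bounded degree. Its distances are $O(\log q+\log N')$ in case (a) and $O(\log q)$ in case (b). Finally join all pairs at distance $2,3,\dots,\lceil c\log k\rceil$ in this graph, in that order, with two slides per pair. For a small absolute $c>0$, this adds $O(\sqrt k)$ links per node and gives (a) and (b). ∎

**Lemma 3 (Balancing).** With $O\big(\omega kn+(m-kn/2)_+\log n/\log k\big)$ slides, one can close the backbone into a cycle and leave exactly $d$ free ends at every node, except for $d-1$ at one node when $kn$ is odd.

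*Proof.* Slide the ends of one free link, or of a new loop if there is none, to the endpoints of the backbone. Then bring the number of free links to $\lfloor dn/2\rfloor$. There are $(m-\lfloor kn/2\rfloor)_+$ surplus links, and Lemma 2(a) erases each with $O(\log n/\log k)$ slides. Missing links are created as loops at nodes with fewer than $d$ free ends.

Let $e_X$ be the number of free ends in segment $X$ minus the required number. Then $\sum e_X=0$ and $|e_X|\le4k(q+1)$. The multigraph on the segments with the $16N$ edges $(X,\tau_i(X))$ has algebraic connectivity at least $16$. Its electrical flow with sources $e$ therefore has squared Euclidean norm at most $\|e\|^2/16$. By Cauchy–Schwarz, its $\ell_1$ norm is at most $\sqrt N\|e\|\le8kn$.

By integrality of minimum-cost flows, some integer flow has no larger $\ell_1$ norm. Decompose it into paths, and match the remaining excess ends and vacancies inside each segment. This assigns at most $4kn$ excess ends to vacancies, with at most $8kn$ passages between segments. Lemma 2 realizes the assignment with $O(\omega kn)$ slides. ∎

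We now place the free ends in the *slots* $\Omega=\mathcal V\times\{1,\dots,d\}$, at most one of which stays empty. Let $\Omega_X$ be the slots of segment $X$. Let $S$ be the symmetric permutation matrix that exchanges the two slots of each free link and fixes the empty slot. Moving the contents of the slots by a permutation $U$ replaces $S$ by $USU^\top$. We execute permutations along their cycles, so that each node holds only $O(1)$ extra ends at a time.

Put $\Gamma(X)=\{X,\pi_1(X),\dots,\pi_D(X)\}$. Call slots of $X$ and $X'$ *close* if a member of $\Gamma(X)$ equals, or is adjacent on the cycle to, a member of $\Gamma(X')$. Two distinct free links *conflict* if they can be written as $\{h,h'\}$ and $\{g,g'\}$, with $h$ close to $g$ and $h'$ close to $g'$.

**Lemma 4 (Separation).** With $O(\omega kn)$ slides, one can permute the free ends so that no free link has close ends and no two free links conflict.

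*Proof.* Each slot is close to at most $\kappa=3(D+1)^2d(q+1)$ slots. Let $\mathrm{cl}(A)$ be the set of slots close to a member of $A$. For a free link $\{h,h'\}$, put

$$Z=\mathrm{cl}\big(S\,\mathrm{cl}(\{h,h'\})\big).$$

Then $|Z|\le2\kappa^2$ and $\mathrm{cl}(\{h,h'\})\subseteq Z$.

Let $N'$ be the least power of two exceeding $4\kappa^2+1$. It is polynomial in $k/\varepsilon$, so $N'\le N$. The subtree with $N'$ leaves containing the segment of $h'$ has a nonempty slot $g$ such that $g$ and $g'=Sg$ both lie outside $Z$. Exchange the contents of $h'$ and $g$, using $O(\omega)$ slides. The new links are $\{h,g\}$ and $\{h',g'\}$.

Neither new link has close ends. If an untouched link $\{a,a'\}$ has $a$ close to $h$ or $h'$, then $\mathrm{cl}(\{a'\})\subseteq Z$. So no untouched link conflicts with a new one. The new links can conflict with each other only if $h$ is close to $h'$.

Apply the exchange first to links with close ends, whose number decreases each time. When none remains, apply it to links involved in a conflict, whose number then decreases each time. At most $dn$ exchanges occur. ∎

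### 3.2 Permutations inside blocks

Lemma 6 below controls one random permutation per block, with a loss that does not grow with the number of blocks. It rests on the following estimate, which uses the barrier functions of [12]. Related one-variable estimates for repeated derivatives appear in [11, 17].

**Lemma 5 (Barrier under polarization).** Let $p(z,w)$ be stable, of degree at most $\nu\ge1$ in $z$. Let $(a,w^\circ)$ be above its roots, with $a>0$, and let $0<y_1\le\dots\le y_\nu$. Suppose that

$$\partial_z\log p(a,w^\circ)\le\frac\nu a,\qquad \frac1{y_1}+\sum_{j=1}^\nu\frac1{y_j}\le\frac\nu a.$$

Let $p_0(w)$ be the polarization of $p$ evaluated at $y_1,\dots,y_\nu$. Then $p_0$ is stable, $w^\circ$ is above its roots, and

$$\partial_{w_i}\log p_0(w^\circ)\le\partial_{w_i}\log p(a,w^\circ)\quad\text{for all }i.$$

*Proof.* Let $p_r(z,w)$ be the polarization evaluated at $(z,\dots,z,y_{r+1},\dots,y_\nu)$. It is stable or zero and has degree at most $r$ in $z$. The polarization is symmetric and affine in each new variable, so

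$$p_{r-1}=p_r+\frac{y_r-z}{r}\,\partial_zp_r.\tag{1}$$

Define $\phi_\nu=\nu/a$ and $\phi_{r-1}=\phi_r-1/y_r$. For $r\ge1$, put $z_r=r/\phi_r$ and $s_r=(r+1)/\phi_r$. The hypothesis gives $\phi_r\ge(r+1)/y_r$, that is, $s_r\le y_r$. We prove for $r=\nu,\dots,1$ that:

(A) $(z_r,w^\circ)$ is above the roots of $p_r$;

(B) $\partial_z\log p_r(z_r,w^\circ)\le\phi_r$;

(C) $\partial_{w_i}\log p_r(s_r,w^\circ)\le\partial_{w_i}\log p(a,w^\circ)$ for all $i$.

For $r=\nu$, these follow from the hypotheses and Proposition 1(ii). Assume them for some $r\ge2$. Write $y=y_r$, $\zeta=z_{r-1}$, $s=s_{r-1}$ and $f=p_r(\cdot,w^\circ)$. The definitions give

$$z_r-1/\phi_r<\zeta<z_r<s\le y.$$

*Statement (A).* By (B), the roots of $f$ are at most $z_r-1/\phi_r$. Proposition 1(iii) shows that $(\zeta,w^\circ)$ is above the roots of $p_r$. For $z\ge\zeta$ and $w\ge w^\circ$, the roots $\alpha_1,\dots,\alpha_j$ of $p_r(\cdot,w)$ are therefore below both $z$ and $y$. By (1),

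$$\frac{p_{r-1}}{p_r}(z,w)=\frac1r\Big(r-j+\sum_{l=1}^j\frac{y-\alpha_l}{z-\alpha_l}\Big)>0.$$

*Statement (B).* This is trivial if $f$ is constant. Otherwise let $u=f/f'=\big(\sum_l(z-\alpha_l)^{-1}\big)^{-1}$, where the $\alpha_l$ are the roots of $f$. On $[\zeta,\infty)$ this function is positive and concave, being a multiple of a harmonic mean. Also $u'\ge1/r$ by Cauchy–Schwarz, and $f''/f'=(1-u')/u$. By (1), the required inequality is

$$\zeta(y-\zeta)(1-u')\le(r-1)\,u\,(ru+y-2\zeta),\tag{2}$$

with $u$ and $u'$ evaluated at $\zeta$.

If $ru\ge\zeta$, then (2) follows from $1-u'\le(r-1)/r$. Suppose that $ru<\zeta$, and put $\delta=z_r-\zeta$. The identity $r/z_r=(r-1)/\zeta+1/y$ gives $\delta=z_r(y-\zeta)/(ry)$. Concavity and (B) give $u+\delta u'\ge u(z_r)\ge z_r/r$, and hence

$$\delta(1-u')\le u-\frac{z_r\zeta}{ry}.$$

Multiply by $\zeta(y-\zeta)/\delta=ry\zeta/z_r=(r-1)y+\zeta$. This bounds the left side of (2) by $((r-1)y+\zeta)u-\zeta^2$. The right side of (2) exceeds this bound by

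$$(ru-\zeta)\big((r-1)u-\zeta\big)>0.$$

*Statement (C).* Let $\psi(z)=\partial_{w_i}\log p_r(z,w^\circ)$. Differentiating (1) and using convexity,

$$\partial_{w_i}\log p_{r-1}(s,w^\circ)=\psi(s)+\eta\psi'(s)\le\psi(s+\eta),\qquad \eta=\frac{y-s}{r+(y-s)f'(s)/f(s)}.$$

Since $0\le f'(s)/f(s)\le\phi_r=r/s+1/y$, the denominator of $\eta$ is at most $y\phi_r$. Thus

$$s+\eta\ge\frac{s\phi_r+1-s/y}{\phi_r}=s_r,$$

and $\psi(s+\eta)\le\psi(s_r)$. This completes the induction.

Finally, $p_0=p_1(y_1,\cdot)$ and $y_1\ge s_1>z_1$. The lemma follows from (A), (C) and Proposition 1. ∎

Let $J$ be the orthogonal projector of $\mathbb R^\Omega$ onto the vectors constant on each $\Omega_X$. Let $K_X$ be the orthogonal projector onto the zero-sum vectors supported in $\Omega_X$. Its rank is $\nu_X=d|X|-1$.

**Lemma 6 (Block permutations).** Let $M\succ0$ and $\gamma>0$. For each $X$, let $Y_X$ be a positive definite operator on a subspace $W_X$ of the range of $K_X$. Suppose that, for all $X$,

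$$\operatorname{tr}(K_XM^{-1})\le\gamma\nu_X,\qquad \operatorname{tr}Y_X^{-1}+\|Y_X^{-1}\|<\gamma\nu_X.\tag{3}$$

Then some permutation $U$ preserving every $\Omega_X$ satisfies

$$x^\top UMU^\top x\ge\sum_X\big(\gamma^{-1}\|x_X\|^2-x_X^\top Y_Xx_X\big)$$

whenever $x=Jx+\sum_Xx_X$ with $x_X\in W_X$.

*Proof.* Extend $Y_X$ to the range of $K_X$ by a multiple of the identity on the orthogonal complement of $W_X$, large enough to retain (3). Extend it by zero elsewhere. Put $a=1/\gamma$, $M_0=M-a(I-J)$, and

$$p(z,t)=\det\Big(tI+M_0+\sum_Xz_XK_X\Big).$$

This polynomial is stable. The point $(a,\dots,a,0)$ is above its roots, and there $\partial_{z_X}\log p=\operatorname{tr}(K_XM^{-1})\le\nu_X/a$.

Polarize the variables $z_X$ one at a time, evaluating each polarization at the $\nu_X$ positive eigenvalues of $Y_X$. Lemma 5 applies every time, because the logarithmic derivatives in the remaining variables never increase. The final polynomial $p^*(t)$ is positive for $t\ge0$.

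Now let $U_X$ be independent uniform permutations of the sets $\Omega_X$. We claim that

$$p^*(t)=\mathbb E\det\Big(tI+M_0+\sum_XU_X^\top Y_XU_X\Big).$$

This is the quadrature principle of [10, 16]. If $Z$ acts on the range of $K_X$, expansion in minors gives $\det(A+Z)=\sum_j\operatorname{tr}(C_j\Lambda^jZ)$, with $C_j$ depending only on $A$. The exterior powers of the standard representation of the symmetric group are irreducible [18, Proposition 3.12]. By Schur's lemma, $\mathbb E\,\Lambda^j(U_X^\top Y_XU_X)$ is the scalar $e_j(y)/\binom{\nu_X}j$, where $y$ lists those eigenvalues. Since $Z=z_XK_X$ gives the scalar $z_X^j$, averaging over $U_X$ is exactly polarization.

By Proposition 2, some $U=\prod_XU_X$ satisfies $UM_0U^\top+\sum_XY_X\succ0$. Since $U$ commutes with $J$, the assertion follows. ∎

### 3.3 Algebraic connectivity of the final graph

We apply Lemma 6 twice. The first application combines a move inside the segments with a move between them, in the spirit of the zig-zag product [19].

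**Lemma 7 (Coarse expansion).** The free ends can be permuted, each going from its segment $X$ to a segment in $\Gamma(X)$, so that afterwards

$$x^\top Sx\le\frac{\|x\|^2}{2(b+2)}\qquad\text{whenever }x=Jx\text{ and }x\perp\mathbf 1.\tag{4}$$

*Proof.* Divide each $\Omega_X$ into $D$ *lanes* of $\ell=\lfloor dq/D\rfloor$ slots and a remainder of fewer than $D+d\le2D$ slots. Let $W_X$ consist of the zero-sum vectors on $\Omega_X$ that are constant on each lane and on the remainder. Then $\dim W_X\le D$.

Take $M=\beta I-S$, $\gamma=\beta/(\beta^2-2)$ and $Y_X=I/\beta$. We have $M^{-1}=(\beta I+S)/(\beta^2-1)$. Also $\operatorname{tr}(K_XS)\le1$, since $S$ is entrywise nonnegative and has at most one fixed point. As $\nu_X\ge(D+1)\beta^2$,

$$\operatorname{tr}(K_XM^{-1})\le\frac{\beta\nu_X+1}{\beta^2-1}\le\gamma\nu_X,\qquad \operatorname{tr}Y_X^{-1}+\|Y_X^{-1}\|\le(D+1)\beta<\gamma\nu_X.$$

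Apply the permutation of Lemma 6. For every $v$ constant on lanes and remainders, the new pairing $S'$ satisfies

$$v^\top S'v\le\beta\|Jv\|^2+\frac3\beta\|v\|^2.\tag{5}$$

Next move the contents of lane $c$ of $X$ to lane $c$ of $\pi_c(X)$, for all $c$ and $X$. Call the resulting pairing $S''$. Let $x\perp\mathbf 1$ take the value $\xi_X$ on $\Omega_X$. Then $x^\top S''x=v^\top S'v$, where $v$ equals $\xi_{\pi_c(X)}$ on lane $c$ of $X$ and $\xi_X$ on its remainder. Moreover, $\|v\|=\|x\|$.

Each remainder has at most $\eta\ell D$ slots, where $\eta=4D/q\le1/(2\beta)$. So $x\perp\mathbf 1$ gives $|\sum\xi_X|\le\eta\sum|\xi_X|$, and therefore $\|\Pi\xi\|\le(1/\beta+\eta)\|\xi\|$. The value of $Jv$ on $\Omega_X$ has modulus at most $|(\Pi\xi)_X|+\eta|\xi_X|$. These values thus form a vector of norm at most $2\|\xi\|/\beta$.

Segment sizes differ by a factor of at most two, so $\|Jv\|^2\le8\|x\|^2/\beta^2$. Now (5) gives $x^\top S''x\le11\|x\|^2/\beta$, which implies (4). ∎

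The second application turns this coarse bound into the sharp one. The backbone stays fixed, and its contribution enters through $Y_X$.

**Lemma 8 (Fine expansion).** If (4) holds, the free ends can be permuted inside the segments so that the backbone and the free links have algebraic connectivity at least $k-2b-\varepsilon$.

*Proof.* Let the columns of $Q$ be an orthonormal basis of $\{x:x=Jx,\ x\perp\mathbf 1\}$. Set

$$\alpha=b-\frac2{b+1},\qquad M=bI-S-\alpha QQ^\top,\qquad R=(bI-S)^{-1}=\frac{bI+S}d.$$

Since $1/\alpha=\big(b+\frac1{b+2}\big)/d$, inequality (4) gives

$$\alpha^{-1}I-Q^\top RQ\succeq\frac I{2(b+2)d}.$$

Hence $M\succ0$, and the Woodbury identity gives $M^{-1}\preceq R+2(b+2)d\,RJR$.

Every column of $J$ has norm at most $(dq)^{-1/2}$. So every diagonal entry of $RJR$ is at most $(b+1)^2/(d^3q)$. Summing diagonal entries over the at most $2dq$ slots of $\Omega_X$, and using $b\ge\sqrt2$,

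$$\operatorname{tr}(K_XM^{-1})\le\frac{b(\nu_X+1)+1+4(b+2)(b+1)^2}{d}\le\frac{b\nu_X}d+60b.$$

As $\nu_X\ge dq/2$, the first condition in (3) holds with $\gamma=(1+\delta)b/d$ and $\delta=120/q$.

The *lift* of $f\in\mathbb R^{\mathcal V}$ repeats each entry in the $d$ slots of its node. Let $W_X$ be the lifts of the zero-sum vectors on $X$, and let $L_X$ be the Laplacian of the path $X$. Let $Y_X$ act on $W_X$ as $\big(L_X+(b+1/b-2)I\big)/d$. Its eigenvalues are

$$\frac{b+1/b-2\cos(\pi j/|X|)}d,\qquad 1\le j<|X|.$$

Consequently,

$$\operatorname{tr}Y_X^{-1}\le\frac{|X|}\pi\int_0^\pi\frac{d}{b+1/b-2\cos t}\,\mathrm dt=b|X|,\qquad \|Y_X^{-1}\|\le\frac{b(b+1)}{b-1}\le6b.$$

Since $\gamma\nu_X\ge b(1+\delta)(|X|-1)>b(|X|+6)$, the second condition in (3) also holds.

Apply the permutation $U$ of Lemma 6, and put $S'=USU^\top$. Let $f\perp\mathbf 1$ have lift $x$. Write $f=f_0+f_1$, where $f_0$ is constant and $f_1$ has zero sum on each segment. Let $L_0=\bigoplus_XL_X$. Since $UQ=Q$, Lemma 6 yields

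$$x^\top S'x\le d(b-\alpha)\|f_0\|^2+\Big(d\big(b-\tfrac1\gamma\big)+b+\tfrac1b-2\Big)\|f_1\|^2+f^\top L_0f.$$

Here $d(b-\alpha)=2b-2$. Also $d(b-1/\gamma)\le b-1/b+\delta d^2/b$, and $\delta d^2/b\le120b^3/q\le\varepsilon$. Therefore

$$x^\top S'x\le(2b-2+\varepsilon)\|f\|^2+f^\top L_0f.$$

The free links contribute $x^\top(I-S')x$ to the Laplacian form, and the backbone contributes at least $f^\top L_0f$. Their sum is at least

$$(d+2-2b-\varepsilon)\|f\|^2=(k-2b-\varepsilon)\|f\|^2.\qquad∎$$

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $k\ge3$, $\varepsilon\in(0,1]$ and $n\ge(k/\varepsilon)^C$. Let $\mathcal G$ be connected, with $n$ nodes, $m$ edges and $d_{\max}(\mathcal G)\le4k$. Then there is a sequence of at most

$$C\Big(kn\,\frac{\log(k/\varepsilon)}{\log k}+\big(m-\tfrac{kn}2\big)_+\frac{\log n}{\log k}\Big)$$

safe actions starting from $\mathcal G$ such that:

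(i) the final graph is $k$-regular up to parity;

(ii) its algebraic connectivity is at least $k-2\sqrt{k-1}-\varepsilon$;

(iii) no degree ever exceeds $\max\{k,d_{\max}(\mathcal G)\}+C\sqrt k$.

*Proof.* Lemmas 1–4 implement Steps 1–4. Lemmas 7 and 8 implement Steps 5 and 6, which take $O(\omega)$ slides per free end by Lemma 2. The backbone and scaffold do not move during Steps 3–6, so Step 2 can be reversed. Adding the costs gives the stated count.

In Steps 5 and 6, each end goes from a segment $X$ to one in $\Gamma(X)$. A free link that finishes as a loop, or parallel to a link of the cycle, would therefore have had close ends after Step 4. Two parallel free links would have been in conflict. Thus the final multigraph is simple and equals the actual graph. Lemma 3 now gives (i), and Lemma 8 gives (ii).

After Step 1, a node always carries $O(1)$ links of the cycle, $O(\sqrt k)$ scaffold links, and at most $\max\{k,d_{\max}(\mathcal G)\}+O(1)$ free ends. Together with Lemma 1, this proves (iii). ∎

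If degrees in $\{k,k+1\}$ are accepted, as in UFA-REG, the target of [1] is exceeded strictly.

**Corollary 1.** There is an absolute $C'$ such that the following holds for $k\ge3$ and $n\ge k^{C'}$. Every connected graph with $n$ nodes, at most $(k+1)n/2$ edges and degrees at most $4k$ is $O(kn)$ safe actions away from an approximate $k$-regular graph with $\lambda_2>k-2\sqrt{k-1}$.

*Proof.* Apply Theorem 1 with degree $k+1$ and $\varepsilon=1/4$, and use $2\sqrt k-2\sqrt{k-1}<3/4$. ∎

## 4 Lower bounds and comparison of performance

The following count adapts the encoding method of Sleator, Tarjan and Thurston [20]. See [21] for related bounds on cubic graphs.

**Lemma 9 (Number of reachable graphs).** Let $\Delta\ge2$. At most $2^n\Delta^{9T}$ graphs can be reached from a given graph by at most $T$ safe actions with all degrees at most $\Delta$ throughout.

*Proof.* Order the nodes. Each node records one symbol for every action in which it takes part. The common neighbor $j$ records the pair of ranks of $i,s$ in its current neighbor list. Each of $i,s$ records the rank of $j$ in its own list. There are at most $\binom\Delta2+\Delta\le\Delta^2$ symbols, so the number of possible systems of records is at most

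$$\binom{3T+n}{n}\Delta^{6T}\le2^n\Delta^{9T}.$$

It remains to show that the records determine the final graph. Take two sequences with equal records, and let the first begin with an action on $(j;i,s)$. A neighbor list does not change before its owner's first action. In the second sequence, the first action of $j$ therefore involves $i$ and $s$, and the first actions of $i$ and $s$ involve $j$. These three actions must coincide.

All earlier actions in the second sequence avoid $i,j,s$. This action can thus be moved to the front without changing the records or the outcome. Induction on the length finishes the proof. ∎

**Theorem 2.** There is an absolute $c>0$ with the following property. Let $k\ge3$, $n\ge1500k$, $n-1\le m\le kn$ and $\Delta\ge4k$. There is a connected graph with $n$ nodes, $m$ edges and degrees at most $4k$ from which at least

$$c\Big(kn+\big(m-\tfrac{kn}2\big)_+\frac{\log n}{\log\Delta}\Big)$$

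safe actions are needed, if degrees stay at most $\Delta$, to reach any graph with at most $kn/2$ edges and $\lambda_2\ge k/50$.

*Proof.* Let $T$ be the largest number of actions needed by any admissible initial graph. We may assume that it is finite.

First take the path $1,\dots,n$ and add edges $(i,j)$ with $|i-j|\le2k$ until there are $m$. At most $k(2k+1)\le kn/500$ edges leave the first $\lfloor n/2\rfloor$ nodes. In the final graph, at least $\lambda_2\lfloor n^2/4\rfloor/n\ge kn/250$ edges do. Hence

$$T\ge kn/500.\tag{6}$$

Next we count admissible initial graphs. Choose an ordered Hamiltonian path, and then add $m'=m-n+1$ edges one by one between nonadjacent nodes of degree below $4k$. At least $n/2$ nodes are eligible at every step, so there are at least $\frac12\cdot\frac n2(\frac n2-4k)\ge n^2/16$ choices. Each graph arises at most $m'!\,n(4k)^{n-1}$ times. Using $m'!\le(kn)^{m'}$ and $(n-1)!\ge(n/e)^{n-1}$, we obtain at least $(n/(16k))^m$ graphs.

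The number of graphs with at most $\mu=\lfloor kn/2\rfloor$ edges is at most $\big(e\binom n2/\mu\big)^\mu\le n^{kn/2}$. Since safe actions are reversible, Lemma 9 gives

$$\Big(\frac n{16k}\Big)^m\le n^{kn/2}\,2^n\Delta^{9T}.$$

As $(16k)^m2^n\le\Delta^{2kn}$, it follows that

$$T\ge\big(m-\tfrac{kn}2\big)\frac{\log n}{9\log\Delta}-\frac{2kn}9.\tag{7}$$

Adding $200$ times (6) to (7) proves the theorem when $m>kn/2$. Otherwise (6) suffices. ∎

For $k\ge3$ and $\varepsilon\le1/10$, we have $k-2\sqrt{k-1}-\varepsilon\ge k/50$. Theorems 1 and 2 therefore match for fixed $\varepsilon\le 1/10$, whenever the degree cap is polynomial in $k$ and at least $4k+C\sqrt k$.

**Remark 1 (Random or prescribed targets).** Fix $k\ge3$ and $\Delta$. For $kn$ even, there are $n^{kn/2}e^{O_k(n)}$ connected $k$-regular graphs [22]. By Lemma 9, only a vanishing fraction of them lie within $o(n\log n)$ safe actions of a given graph, or even of any of its $n!$ relabelings. Under this degree cap, producing the uniform distribution sought by CFOR-REG costs $\Omega(n\log n)$ actions. So does replacing a typical regular graph by a prescribed Ramanujan graph. Theorem 1 needs $O_{k,\varepsilon}(n)$.

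**Remark 2 (Cost of safety).** If arbitrary removals are allowed, surplus edges outside a spanning tree can be discarded with one action each. The second term of Theorem 1 then disappears. That term is therefore the cost of removing only edges whose redundancy is witnessed by a common neighbor.

## 5 Conclusions

A large connected network with average degree at most $k$ and maximum degree at most $4k$ can be made $k$-regular up to parity, with algebraic connectivity within any fixed $\varepsilon$ of $k-2\sqrt{k-1}$, using $O(kn)$ safe actions. Surplus edges add a logarithmic cost each, and both terms are optimal in the range of Theorem 2.

The permutations in Lemma 6 are obtained by an existence argument, and we give neither a polynomial-time nor a distributed method for finding them. It also remains open whether the linear count can be achieved with Swap operations alone, or with $\varepsilon=0$ and all degrees exactly $k$.
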